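# A short analysis of contribution bounding for user-level private histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the guarantees of Liu, Suresh, Zhu, Kairouz and Gruteser for choosing a user contribution bound in private histogram estimation. Their main technical theorem determines the expected $\ell_1$ error of a clipped and thresholded histogram over an unbounded domain, up to a logarithmic factor. We give a half-page proof of this characterization, with two cases and no critical-point analysis. The published inequality is false with its printed coefficients. Our version covers every dataset and parameter choice allowed by the original statement, drops its upper limit on the contribution bound, and has nearly optimal coefficients. Where the published proof needs a constant $2$ in place of the printed $1$, ours needs $1+o(1)$ as $\delta\to0$. An identity used in the proof also gives the two-approximation theorem for bounded domains exactly as published.

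## 1 Introduction

Under user-level differential privacy, a histogram is usually released by limiting each user to a contribution of size $C$ and adding noise proportional to $C$. A small bound discards data, while a large bound adds noise. Liu et al. (2023) showed how to compete with the best bound for the dataset at hand. They lose a factor of two over a bounded domain and a logarithmic factor over an unbounded one.

The unbounded case is much harder, because small noisy counts must also be suppressed. Clipping, noise and suppression then interact inside one absolute value. The published proof evaluates the resulting conditional expectations in closed form and estimates them through several layers of cases. This suggests a question:

> *Can the error be bounded from both sides without first computing it?*

We show that it can. For a count above the suppression threshold, suppression adds a nonnegative amount to the expected error, and this amount is immediate from memorylessness. For a count below the threshold, the error is essentially the count itself. The excess comes from one tail of the noise and from one interval on which the integrand is uniformly small.

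The inequality printed as Theorem 5.2 of Liu et al. cannot be proved verbatim: its upper bound fails already for one user holding one item. We prove it with corrected coefficients and show by examples that the corrections are necessary. We then deduce the private logarithmic approximation. Their bounded-domain theorem needs no correction. All references to their paper use the arXiv numbering.

Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 state the results for bounded and unbounded domains, and Section 6 concludes. The two theorems are proved in Appendices A and B.1, and the examples are checked in Appendix B.2.

## 2 Related work

Amin et al. (2019) introduced the bias-variance analysis of contribution bounding and showed that a quantile is a near-optimal bound for a scalar sum. Huang et al. (2021) and Joseph and Kulesza (2026) select clipping bounds for vector sums under Euclidean error. These works do not analyze the suppression of small counts.

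Adding Laplace noise and suppressing small counts goes back to Korolova et al. (2009). Without clipping, the expected error per entry is known to be $O(\log(1/\delta)/\varepsilon)$; see Aumüller et al. (2021). Comparing contribution bounds on a fixed dataset requires more, namely two-sided estimates that include the clipping bias. In statistics, bounding the risk of thresholding by a term for the risk at zero plus a truncated signal size is a classical idea (Donoho and Johnstone, 1994; Johnstone and Silverman, 2004). Our upper bound has this shape, though it uses none of those results.

The closest work is Liu et al. (2023), whose proof is the only earlier one we know. From it we keep the conditioning on the clipped histogram, the accounting of discarded mass, the split at the threshold, and the use of memorylessness. We replace its estimates for a single coordinate, which make up nearly all of its length. The symmetrization identity in Lemma A.1 is folklore.

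## 3 Problem formulation

A dataset consists of histograms $N_1,\dots,N_n$, one per user, each with finite support and nonnegative integer entries. The target is $\overline N=\sum_iN_i$. The loss of an estimate $\widehat N$ is $\mathbb E\|\widehat N-\overline N\|_1$, where the dataset is fixed and the expectation is over the algorithm. Two datasets are neighbors if they differ in one user's histogram. We study only the accuracy of the two release algorithms below, so their privacy calibration plays no role.

We write $x_+=\max(x,0)$, and logarithms are natural. The distribution $\mathrm{Lap}(b)$ has density $e^{-|z|/b}/(2b)$ and mean absolute value $b$.

## 4 Contribution bounds over bounded domains

Suppose the domain has $d$ symbols.

**Algorithm 1** (Liu et al., Algorithm 1, Gaussian case). The parameters are $C\ge0$ and $\sigma>0$.

1. Multiply each $N_i$ with $\|N_i\|_2>C$ by $C/\|N_i\|_2$.
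2. Sum all the histograms and add $\mathcal N(0,C^2\sigma^2I_d)$.

Let $\mathcal L_G(C)$ denote its loss.

**Theorem 4.1** (Liu et al., Theorem 4.3). *Let $M=d\sigma\sqrt{2/\pi}$, and let $C^*$ be the least $C\ge0$ such that*
$$\sum_{i:\|N_i\|_2>C}\frac{\|N_i\|_1}{\|N_i\|_2}\le M.$$
*Then $\mathcal L_G(C^*)\le2\inf_{C\ge0}\mathcal L_G(C)$.*

The proof is in Appendix A. The original argument is already short, and our only change is to obtain both error bounds from one identity.

## 5 Contribution bounds over unbounded domains

Fix $\varepsilon>0$, $0<\delta\le1/8$ and an integer $C\ge1$. Put
$$b=\frac C\varepsilon,\qquad t=C+\frac C\varepsilon\log\frac C{2\delta}.$$

**Algorithm 2** (Liu et al., Algorithm 3).

1. Each user keeps $\min(\|N_i\|_1,C)$ items, sampled without replacement. Let $\bar h$ be the histogram of all kept items.
2. For each $j$ with $\overline N_j>0$, draw an independent $Z_j\sim\mathrm{Lap}(b)$ and set $\widehat N_j=(\bar h_j+Z_j)\mathbf 1\{\bar h_j+Z_j>t\}$.
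3. Set all other coordinates to zero.

Let $\mathcal L(C)$ denote its loss. We compare it with the discarded mass and the sum of truncated counts,
$$B=\sum_i(\|N_i\|_1-C)_+,\qquad S=\sum_{j:\overline N_j>0}\mathbb E\min(\bar h_j,t).$$

### 5.1 Characterizing the error

The coefficients involve the threshold in units of the noise scale, and the first moment of the noise above the threshold:
$$\tau=\frac tb=\varepsilon+\log\frac C{2\delta}>1,\qquad 
\rho=\mathbb E\big[Z_j\mathbf 1\{Z_j>t\}\big]=\frac{t+b}2e^{-\tau}=\frac{\delta(1+\tau)}{\varepsilon e^\varepsilon}.$$

**Theorem 5.1** (main theorem). *Let $\kappa=1+\rho+\sqrt\delta$. For every dataset, every $\varepsilon>0$, every $0<\delta\le1/8$ and every integer $C\ge1$,*
$$\frac B2+\frac S{2\tau}\ \le\ \mathcal L(C)\ \le\ \kappa\,(B+S).$$

The proof is in Appendix B.1. For fixed $\varepsilon$ and $C$, the coefficient $\kappa$ is $1+O(\sqrt\delta)$.

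**Comparison with the published statement.** Let $C_m=\max_i\|N_i\|_1$ and $\Lambda=\log\frac{C_m}{2\delta}$. Assuming $1\le C\le C_m\le e^{\varepsilon/(3\delta)}$ and $\delta\le1/8$, Theorem 5.2 of Liu et al. asserts
$$\frac B2+\frac S{12\Lambda}\ \le\ \mathcal L(C)\ \le\ 2B+S.\tag{1}$$
They have in mind $\varepsilon$ between $0.5$ and $5$. On that range and beyond, Theorem 5.1 gives (1) with one change: the last $S$ becomes $\kappa S$.

**Corollary 5.2.** *Assume the hypotheses of (1).*

1. *If $\varepsilon\le5\Lambda$, and in particular if $\varepsilon\le5$, the lower bound in (1) holds.*
2. *If $\varepsilon\ge1/2$ or $\varepsilon\ge2\delta(1+\Lambda)$, then $\kappa<2$, and hence $\mathcal L(C)\le2B+\kappa S$.*

*Proof.* Part 1 follows from $\tau\le\varepsilon+\Lambda\le6\Lambda$. For part 2, suppose first that $\varepsilon\ge1/2$. Since $\delta(1+\log\frac1{2\delta})<0.3$ and $\delta\log C\le\varepsilon/3$,
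$$\rho\le e^{-\varepsilon}\Big(\frac{0.3}\varepsilon+\frac13+\frac18\Big)<0.643.$$
If instead $\varepsilon\ge2\delta(1+\Lambda)$, then $\rho\le\delta+1/2\le0.625$. In both cases $\sqrt\delta<0.354$ gives $\kappa<2$. ∎

The next proposition shows that the departures from (1) are forced. It is proved in Appendix B.2.

**Proposition 5.3.** *Fix $\varepsilon,\delta,C$ as in Theorem 5.1. The following datasets have $C_m=C$ and $B=0$.*

1. *If a single user holds $C$ distinct symbols, then $\mathcal L(C)\ge(1+\rho-\delta)S$. Moreover, $\mathcal L(C)>S$ whenever $t+b>2$.*
2. *If $n$ users each hold $C$ copies of the same symbol, then $\mathcal L(C)/S\to1/\tau$ as $n\to\infty$.*

By part 1, the upper bound in (1) fails for every admissible parameter choice with $C=C_m\ge2$. It also fails at $C=1$, $\varepsilon=1$, $\delta=1/8$, where the loss is $1+(\log4)/8$ and $2B+S=1$. Letting $\varepsilon\to0$ in this last example respects the hypotheses of (1) and sends $\rho$ to infinity, so no absolute constant repairs the bound. By part 2, the lower bound in (1) fails when $\varepsilon>11\Lambda$.

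The same examples show that the coefficients of $S$ in Theorem 5.1 are nearly optimal for every $\varepsilon,\delta,C$. The upper one is optimal up to an additive $\sqrt\delta+\delta$, and the lower one up to a factor of two.

**Comparison with the published proof.** Appendix B of Liu et al. splits on the sign of the noise and computes the conditional errors exactly. It then needs a calculus lemma involving the root of $e^{-x}(x+2)=1$, three regimes for the unclipped count, a concavity argument, and the critical points of a function $1+\beta e^{ax}(\gamma-x)/x$. None of these steps occurs in our proof.

The discrepancies in (1) can be traced to the proof of their Corollary B.4. That proof drops the summand $C$ from $t$. It also bounds a term of order $(\delta/\varepsilon)\log(1/\delta)$ that the hypotheses do not control. Finally, for its quantity $W$ it derives $W\le4\overline N_j$ but uses $W\le2\overline N_j$. The former gives $S$ the coefficient $2$.

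### 5.2 Choosing the bound privately

Now let $C_m\ge1$ be a public integer bound on all $\|N_i\|_1$. Let $\tau_m$ and $\kappa_m$ be the values of $\tau$ and $\kappa$ at $C=C_m$. Following Liu et al., we use the exponential mechanism, here with the score $Q(C)=B+S$. That is, we draw $\hat C\in\{1,\dots,C_m\}$ with probability $p(C)\propto e^{-\beta Q(C)}$, where $\beta=\varepsilon'/(2C_m)$. This is $\varepsilon'$-differentially private if each $Q(C)$ changes by at most $C_m$ between neighbors (McSherry and Talwar, 2007).

**Corollary 5.4.** *The choice of $\hat C$ is $\varepsilon'$-differentially private, and*
$$\mathbb E\,\mathcal L(\hat C)\le2\kappa_m\tau_m\inf_{C\ge1}\mathcal L(C)+\frac{2\kappa_mC_m\log C_m}{\varepsilon'}.$$

*Proof.* Adding a user with $m$ items raises $B$ by $(m-C)_+$ and raises $S$ by an amount in $[0,\min(m,C)]$. So $Q(C)$ rises by an amount in $[0,C_m]$, and replacing a user changes it by at most $C_m$.

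For accuracy we use the standard entropy argument (see Bassily et al., 2016). We have $p(C)\le e^{-\beta(Q(C)-\min Q)}$, and $p$ has entropy at most $\log C_m$. Therefore $\mathbb EQ(\hat C)\le\min Q+\beta^{-1}\log C_m$.

Both $\tau$ and $\kappa$ increase with $C$. So for $C\le C_m$, Theorem 5.1 gives $Q(C)/(2\tau_m)\le\mathcal L(C)\le\kappa_mQ(C)$. For $C>C_m$ nothing is clipped, and Lemma B.1 gives
$$2\mathcal L(C)\ge\sum_j\min(\overline N_j,C_m/\varepsilon)\ge Q(C_m)/\tau_m.$$
Thus $\min Q\le2\tau_m\inf_{C\ge1}\mathcal L(C)$ and $\mathbb E\mathcal L(\hat C)\le\kappa_m\mathbb EQ(\hat C)$, which proves the claim. ∎

When $\kappa_m\le2$ and $\varepsilon\le2\Lambda$, the bound is at most $12\Lambda\inf_C\mathcal L(C)+4C_m\log(C_m)/\varepsilon'$. This is the guarantee in Corollary 5.3 of Liu et al., with $4$ in place of $6$.

## 6 Conclusion

The logarithmic characterization of the error over unbounded domains follows from a symmetrization identity, memorylessness, and the inequality $ue^{-u}\le1/e$. The argument applies to all $\varepsilon$ and $C$ and gives nearly optimal coefficients. As in Liu et al., the approximation guarantees compare contribution bounds within a fixed algorithm. They do not assert optimality among all private mechanisms.

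## A Proofs for bounded domains

**Lemma A.1.** *If $Z$ is integrable and symmetric about zero, and $a\ge0$, then*
$$\tfrac12(a+\mathbb E|Z|)\le\mathbb E|Z-a|\le a+\mathbb E|Z|.$$

*Proof.* By symmetry, $\mathbb E|Z-a|=\frac12\mathbb E(|Z-a|+|Z+a|)=\mathbb E\max(a,|Z|)$. The maximum of two nonnegative numbers lies between their average and their sum. ∎

*Proof of Theorem 4.1.* Clipping lowers each coordinate $j$ of the sum by some $a_j\ge0$. Summing Lemma A.1 over coordinates gives $G/2\le\mathcal L_G\le G$, where
$$G(C)=CM+\sum_ja_j=CM+\sum_{i:\|N_i\|_2>C}\Big(1-\frac C{\|N_i\|_2}\Big)\|N_i\|_1.$$
This function is continuous and piecewise linear, with right derivative $M-\sum_{i:\|N_i\|_2>C}\|N_i\|_1/\|N_i\|_2$. The derivative is negative before $C^*$ and nonnegative from $C^*$ on. Hence $\mathcal L_G(C^*)\le G(C^*)\le G(C)\le2\mathcal L_G(C)$ for every $C\ge0$. ∎

## B Proofs for unbounded domains

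### B.1 Proof of Theorem 5.1

**Lemma B.1.** *Let $N\ge1$, $0\le h\le N$ and $a=N-h$. Let $X=h+Z$ with $Z\sim\mathrm{Lap}(b)$, and let $Y=X\mathbf 1\{X>t\}$. Then*
$$\tfrac12\big(a+\min(h,b)\big)\le\mathbb E|Y-N|\le\kappa\big(a+\min(h,t)\big).$$

*Proof.* **Case 1: $h\ge t$.** If $X\le t$, then $X\le N$, so suppression changes the error from $N-X$ to $N$. Thus
$$|Y-N|=|Z-a|+X\mathbf 1\{X\le t\}.$$
Since $t\le h$, conditionally on $X\le t$ the variable $t-X$ is exponential with mean $b$. Therefore
$$\mathbb E|Y-N|=\mathbb E|Z-a|+(t-b)\Pr[X\le t].\tag{2}$$
As $t>b$, Lemma A.1 places this between $(a+b)/2$ and $a+t$.

**Case 2: $h<t$.** Now $a+\min(h,t)=N$. We have $Y=0$ whenever $Z\le0$, so $\mathbb E|Y-N|\ge N/2=(a+h)/2$.

For the upper bound, the error is $N$ if $Y=0$. Otherwise $Z>t-h\ge\max(0,t-N)$, and the error is $|Z-a|\le\max(Z,N)$. In either event,
$$|Y-N|\le N+(Z-N)_+\mathbf 1\{Z>t-N\}.$$
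The range $Z>t$ contributes at most $\rho$ to the mean of the last term. The remaining range $t-N<z\le t$ has length $N$, and on it $z-N<2z-t$. So the integrand there vanishes unless $u=(z-t/2)/b$ is positive, in which case
$$(z-N)_+\frac{e^{-z/b}}{2b}\le ue^{-u}e^{-\tau/2}\le\frac{\sqrt{2\delta}}e\le\sqrt\delta.$$
Hence $\mathbb E|Y-N|\le N+\rho+N\sqrt\delta\le\kappa N$, because $N\ge1$. ∎

*Proof of Theorem 5.1.* Condition on $\bar h$ and apply Lemma B.1 with $(N,h)=(\overline N_j,\bar h_j)$ to each $j$ with $\overline N_j>0$. The differences $\overline N_j-\bar h_j$ add up to the number of discarded items, which is $B$. Also $\min(h,b)\ge\min(h,t)/\tau$, since $\tau=t/b>1$. Summing over $j$ and averaging over $\bar h$ gives both bounds. ∎

### B.2 Proof of Proposition 5.3

In part 1, each of the $C$ symbols has $h=N=1<t$, so $S=C$. Put $p=\Pr[Z>t-1]$, so that $0<p\le\Pr[Z>t-C]=\delta/C$. Then
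$$\frac{\mathcal L(C)}S=1-p+\mathbb E\big[Z\mathbf 1\{Z>t-1\}\big]=1+p\,(t+b-2).$$
The middle expression is at least $1-\delta+\rho$, and the last exceeds $1$ when $t+b>2$.

In part 2, the only symbol has $h=N=nC$. Once $nC\ge t$ we have $S=t$, and (2) gives $\mathcal L(C)=b+(t-b)\Pr[Z\le t-nC]$. This tends to $b=S/\tau$ as $n\to\infty$. ∎
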